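\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ssp}[1]{\langle #1\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Finite-time exactness of geometric tempering for gradient flow dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a geometrically tempered gradient flow can arrive at its target $\pi$ in finite time. This is impossible for the tempered Fisher--Rao flow and for the untempered Wasserstein flow. We show that it is possible for the tempered Wasserstein flow. For each target in a class which is dense in total variation in every dimension, and which contains strongly log-concave distributions and Gaussian mixtures, we construct an initial distribution far from $\pi$ and a non-decreasing schedule with two intermediate temperatures such that $\mu_T=\pi$ exactly. The number two is optimal: one intermediate temperature is never enough, whatever the initial and target distributions. We extend the construction to the Wasserstein--Fisher--Rao flow. Finally, we show that the tempered Wasserstein flow never joins two distinct Gaussians in dimension at most three.
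\end{abstract}

\section{Introduction}

Many methods for sampling from a distribution $\pi$ follow a gradient flow of the Kullback--Leibler (KL) divergence, for the Wasserstein (W), Fisher--Rao (FR) or Wasserstein--Fisher--Rao (WFR) metric. In geometric tempering the flow starts at $\mu_0$ and is attracted to a moving target $\pi_t\propto\mu_0^{1-\lambda_t}\pi^{\lambda_t}$, where the schedule $\lambda_t\in[0,1]$ is non-decreasing.

The theory of these dynamics is concerned with how fast the error decays. Bounds for the tempered W flow are given by \citet{chehab}, \citet{guo} and \citet{habring}. \citet{cp} treat all three geometries. They solve the tempered FR flow, prove that it trails the untempered one, and observe that it attains $\pi$ only as $t\to\infty$, although the moving target may get there in finite time.

In this work we ask whether the same lag is unavoidable when mass is transported: \emph{can the tempered W flow satisfy $\mu_T=\pi$ for some $T<\infty$?} There are good reasons to expect that it cannot. The flow chases a target which never moves beyond $\pi$, and infinitely many relaxation modes would have to vanish at the same instant.

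The exact finite-time protocols that we know of use freedom which tempering does not have. \citet{martinez} equilibrate a harmonic trap by driving its stiffness past the final value. \citet{vj} and \citet{li} add an auxiliary drift. \citet{acu} steer parabolic equations exactly to an eigensolution with one scalar control, mainly in low dimension, but their control is an arbitrary square-integrable function of either sign. Work on the Mpemba effect uses simple protocols with a few steps \citep{galraz,nava,peluso}. These improve the rate of relaxation, for instance by removing finitely many slow modes \citep{klich,galraz}. We remove all the modes of a diffusion, in any dimension, with a monotone schedule which takes two intermediate values.

We obtain the following results.
\begin{itemize}
\item Under a condition on the two slowest modes of $\pi$, the tempered W flow reaches $\pi$ exactly from a suitable distant $\mu_0$, using two intermediate temperatures (Theorem~\ref{thm:w}). So does the tempered WFR flow after a rescaling of the target (Theorem~\ref{thm:wfr}).
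\item For the W flow, one intermediate temperature is never enough (Proposition~\ref{prop:one}), and no schedule is exact for Gaussians in dimension $d\le3$ (Proposition~\ref{prop:gauss}).
\item For radial targets our condition reduces to two inequalities between eigenvalues (Proposition~\ref{prop:radial}). The targets which satisfy it are dense in total variation (Proposition~\ref{prop:dense}).
\end{itemize}

\paragraph*{Notation}
We write $\pi=e^{-V}$, $L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{tL}$. The inner product of $L^2(\pi)$ is $\ssp{\cdot,\cdot}$, and $\mu(\psi)=\int\psi\,d\mu$. The geometric path is $\rho_\alpha=\mu_0^{1-\alpha}\pi^\alpha/Z_\alpha$, $\alpha\in[0,1]$. We use the seminorms
\[
|\psi|_j=\sum_{i=1}^j\|\nabla^i\psi\|_{L^\infty},\qquad \|\psi\|_*=\sup_x\frac{|\nabla\psi(x)|}{1+|x|}.
\]
Positive constants $c,C$ may change from line to line.

\section{Exact schedules for tempered PDEs}

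A schedule is a non-decreasing, piecewise smooth map $\lambda:\real_+\to[0,1]$, and its intermediate temperatures are the values it takes in $(0,1)$. With $\pi_t=\rho_{\lambda_t}$ and $\omega\ge0$, consider
\begin{equation}\label{eq:flow}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi_t}\Big)-\omega\,\mu_t\Big(\log\frac{\mu_t}{\pi_t}-\E_{\mu_t}\Big[\log\frac{\mu_t}{\pi_t}\Big]\Big),
\end{equation}
started at the endpoint $\mu_0$ of the path. The tempered W flow is the case $\omega=0$ and the tempered WFR flow is the case $\omega=1$.

\begin{definition}
A schedule is exact for a pair $\mu_0\ne\pi$ if $\mu_T=\pi$ for some $T<\infty$.
\end{definition}

\subsection{Tempered Wasserstein dynamics}

We begin with an obstruction which requires no convexity and includes the untempered flow (see Appendix~\ref{app:one} for the proof).

\begin{proposition}[One temperature]\label{prop:one}
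Suppose that $\mu_0\neq\pi$ and that $\nabla\log\mu_0$ and $\nabla\log\pi$ are Lipschitz. No schedule with at most one intermediate temperature is exact for the tempered W flow.
\end{proposition}

Our positive result concerns targets with Gaussian tails. The variance of the tails is set to one by rescaling space.

\begin{assumption}\label{ass:tails}
$V(x)=|x|^2/2+U(x)$, where $U$ is smooth, each derivative of $U$ of order at least one is bounded, and $\nabla^2U(x)\to0$ as $|x|\to\infty$.
\end{assumption}

Fix a closed group $G\subset O(d)$, possibly trivial, which leaves $\pi$ invariant. Under Assumption~\ref{ass:tails}, $-L$ has discrete spectrum. Let $0=\kappa_0<\kappa_1\le\kappa_2\le\cdots$ be its eigenvalues on $G$-invariant functions, with orthonormal eigenfunctions $\varphi_k$. If $\kappa_1<\kappa_2<\min(1,\kappa_3)$, Lemma~\ref{lem:spec} below provides continuous functions $Y_1,Y_2$ on the unit sphere such that
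\begin{equation}\label{eq:profile}
\varphi_k(x)=|x|^{\kappa_k}Y_k(x/|x|)+O(1),\qquad k=1,2.
\end{equation}

\begin{assumption}\label{ass:modes}
(a) $2\kappa_1<\kappa_2<\min(1,\kappa_3)$. (b) The signs of $\varphi_1,\varphi_2$ can be chosen so that $\pi(\varphi_1^2\varphi_2)<0$, $\min Y_2<0$, and $Y_1>0$ at every minimiser of $Y_2$.
\end{assumption}

Part (b) holds automatically for radial targets. Section~\ref{sec:targets} discusses this and gives examples.

\begin{theorem}[Tempered W]\label{thm:w}
Suppose that Assumptions~\ref{ass:tails} and~\ref{ass:modes} hold, and let $\varepsilon\in(0,1)$. There exist a smooth density $\mu_0$ with $|\log(\mu_0/\pi)|_3<\infty$ and $\mathrm{TV}(\mu_0,\pi)\ge1-\varepsilon$, times $0<\sigma<T$ and temperatures $0<a<b<1$, such that the tempered W flow with
\[
\lambda_t=a\ \text{ on }[0,\sigma),\qquad\lambda_t=b\ \text{ on }[\sigma,T),\qquad\lambda_t=1\ \text{ on }[T,\infty)
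\]
satisfies $\mu_t=\pi$ for all $t\ge T$. There is also a density $\mu_0$ with the same properties which admits a smooth exact schedule with $\lambda_0=0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Both potentials are dissipative with Lipschitz gradients, as in \citet{chehab}. The last assertion shows that exactness is not caused by the jumps of the schedule. In that version the flow passes through $\pi$ at time $T$, while $\lambda_T<1$.

We describe the mechanism informally. Write $\mu_0\propto\pi e^{-\Gamma g}$ and $\pi_t\propto\pi e^{-u_tg}$, where $u_t=\Gamma(1-\lambda_t)\ge0$. To first order in $g$,
\[
\mu_t(\varphi_k)\approx-\ssp{g,\varphi_k}\Big(\Gamma e^{-\kappa_kt}+\kappa_k\int_0^te^{-\kappa_k(t-s)}u_s\,ds\Big).
\]
At this order no mode changes sign, so nonlinear effects are needed. We take $g$ close to $\varphi_1+v^2\varphi_2$, with $v$ small, and proceed in three steps.
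\begin{enumerate}
\item For large $\Gamma$, $\mu_0$ is concentrated far in the tail, where the term $v^2\varphi_2$ decides its position. There $\varphi_1>0$, which is opposite to the first-order prediction.
\item At the first temperature, where $u_t$ is of order $v$, the first mode decreases to zero. Meanwhile it feeds the second mode at order $v^2$. The initial value of the second mode has by then decayed to order $v^{\kappa_2/\kappa_1}\ll v^2$, and so its sign is reversed too.
\item At the second temperature the flow relaxes until only these two modes matter. It therefore approaches $\rho_b$ from beyond $\pi$, and passes close to $\pi$ on its way. A small correction of $g$, found by a fixed point argument, makes the passage exact.
\end{enumerate}

Tuning a parameter so as to cancel the slowest mode is the idea behind the strong Mpemba effect \citep{klich,galraz}. Using a quadratic term to move in a direction which is forbidden at first order is a classical device in control theory \citep[Chapter 8]{coron}. Determining a coefficient from the final state is familiar from inverse problems \citep{isakov}. What is specific to tempering is that the control is monotone and has one sign, and that the same $g$ sets both the drift and the initial law.

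Since the error vanishes, it does not accumulate over independent coordinates.

\begin{corollary}\label{cor:product}
Let $\mu_0,\lambda,T$ be those constructed for Theorem~\ref{thm:w}. For every $n$, the tempered W flow with schedule $\lambda$ takes $\mu_0^{\otimes n}$ to $\pi^{\otimes n}$ at time $T$. The untempered W flow from $\mu_0^{\otimes n}$ has KL divergence at least $cne^{-2\kappa_1t}$ at time $t$, with $c>0$ independent of $n$ and $t$.
\end{corollary}

\subsection{Tempered Fisher--Rao and Wasserstein--Fisher--Rao dynamics}

\citet{cp} show that the tempered FR flow is $\mu_t=\rho_{\beta_t}$ with $\beta_t=\int_0^te^{s-t}\lambda_s\,ds$. Since $\beta_t\le1-e^{-t}$, no schedule is exact for it. This obstruction disappears once enough transport is added. For $\omega>0$ we mean by the solution of \eqref{eq:flow} the unique one for which $|\log(\mu_t/\pi_t)|_3$ is locally bounded in time (Lemma~\ref{lem:wp}).

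\begin{theorem}[Tempered WFR]\label{thm:wfr}
In the setting of Theorem~\ref{thm:w}, there is $\omega_0>0$ such that its conclusions hold for \eqref{eq:flow} with any $\omega\in[0,\omega_0]$, where $\mu_0$ and $\lambda$ depend on $\omega$. In particular, if $X\sim\pi$ and $0<\omega\le\omega_0$, they hold for the tempered WFR flow whose target is the law of $\sqrt\omega X$.
\end{theorem}

The two theorems are proved together in Appendix~\ref{app:main}.

\subsection{Multivariate Gaussian case}

Tempered flows are usually tested on Gaussians of low dimension, for which they can be solved. Such tests cannot detect the phenomenon (see Appendix~\ref{app:gauss} for the proof).

\begin{proposition}\label{prop:gauss}
Let $\mu_0\ne\pi$ be Gaussian. If $d\le3$, or if the two covariance matrices commute, then no schedule is exact for the tempered W flow.
\end{proposition}

\section{Targets which can be reached exactly}\label{sec:targets}

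The proofs for this section are in Appendix~\ref{app:targets}. When the eigenvalue problem is one-dimensional, oscillation theory determines the signs in Assumption~\ref{ass:modes}.

\begin{proposition}\label{prop:radial}
Suppose that Assumption~\ref{ass:tails} holds and that $2\kappa_1<\kappa_2<1$. Then Assumption~\ref{ass:modes} holds if
\begin{enumerate}
\item[(i)] $\pi$ is radial and $G=O(d)$, for any $d\ge1$; or
\item[(ii)] $d=1$, $G$ is trivial and $Y_2(1)\ne Y_2(-1)$.
\end{enumerate}
\end{proposition}

\begin{example}\label{ex:mix}
For any $m>0$ and all large $n$, the mixture $\pi=(2n+1)^{-1}\sum_{j=-n}^n\mathcal N(jm,1)$ satisfies Assumptions~\ref{ass:tails} and~\ref{ass:modes}.
\end{example}

\begin{example}\label{ex:lc}
Let $V$ be smooth and even on $\real$, with $V''=\ell^{-3}$ on $[0,\ell]$, $V''$ increasing on $[\ell,\ell+1]$, and $V''=1$ on $[\ell+1,\infty)$. For all large $\ell$, this strongly log-concave target satisfies Assumptions~\ref{ass:tails} and~\ref{ass:modes}.
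\end{example}

More generally, any target can be brought into our class by a small modification.

\begin{proposition}\label{prop:dense}
For every $d\ge1$, the targets which satisfy Assumptions~\ref{ass:tails} and~\ref{ass:modes} with trivial $G$ are dense in total variation among probability densities on $\real^d$.
\end{proposition}

\section{Discussion}

The tempered FR flow always lags behind its moving target. We have shown that the tempered W and WFR flows can instead overtake it and meet $\pi$ exactly. For the W flow, the least number of intermediate temperatures which allows this is two. Consequently, the error of tempered Langevin dynamics admits no positive lower bound which holds for all schedules and times under smoothness and dissipativity alone, even when the target is strongly log-concave.

These are existence results about the continuous-time dynamics. The initial distribution is built from the eigenfunctions of the target, so we do not obtain a practical sampler, and we do not claim that $\mu_0$ is log-concave. We leave open whether an exact schedule can exist when $\mu_0$ and $\pi$ are both strongly log-concave, even for Gaussians in dimension $d\ge4$. We also do not know whether the linear schedule is exact for some pair.

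\appendix

\section{Preliminary results}

Assumption~\ref{ass:tails} is in force. For $j\le3$, let $\cX_j$ be the space of $G$-invariant functions with $|\psi|_j<\infty$, taken modulo constants. We use the following standard estimates, valid for $t$ in any bounded interval:
\begin{gather}
|P_t\psi|_j\le Ct^{-(j-i)/2}|\psi|_i\qquad(1\le i\le j\le3),\label{eq:smooth}\\
|\nabla P_t\psi|\le CP_t|\nabla\psi|,\qquad|\nabla P_t\psi|^2\le Ct^{-1}P_t(\psi^2).\label{eq:pointwise}
\end{gather}
The first follows from the $C_b^k$ estimates of \citet{lunardi} applied to $z=\nabla P_t\psi$, which solves $\partial_tz=Lz-\nabla^2V\,z$. The others hold because $\nabla^2V$ is bounded below \citep[Chapters 3 and 4]{bgl}.

We also use the singular Gr\"onwall lemma \citep[Section 7.1]{henry}. It states that if a bounded $f\ge0$ satisfies $f(t)\le\alpha t^{-p}+C\int_0^t(t-s)^{-1/2}f(s)\,ds$ on $(0,M]$, with $p\in\{0,1/2\}$, then $f(t)\le C'\alpha t^{-p}$, where $C'$ depends only on $C$ and $M$.

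\begin{lemma}\label{lem:max}
Let $z$ be a bounded, continuous, vector-valued solution of $\partial_tz=\Delta z+(\mathsf b\cdot\nabla)z-Hz+f$. Suppose that $\mathsf b$ is Lipschitz in space with linear growth, uniformly in time, that $f$ is bounded, and that the matrix $H$ is bounded and symmetric. Then
\[
\|z_t\|_\infty\le e^{t\|H\|_\infty}\Big(\|z_0\|_\infty+\int_0^t\|f_s\|_\infty ds\Big).
\]
If $f=0$ and $H\ge\gamma I$ outside a ball $B$, then also
\[
\|z_t\|_\infty\le e^{-\gamma t}\|z_0\|_\infty+\sup_{s\le t}e^{-\gamma(t-s)}\sup_B|z_s|.
\]
\end{lemma}

\begin{proof}
Let $dX_s=\mathsf b_{t-s}(X_s)ds+\sqrt2\,dW_s$ with $X_0=x$, and let $\dot J_s=-J_sH_{t-s}(X_s)$ with $J_0=I$. By It\^o's formula, $J_sz_{t-s}(X_s)+\int_0^sJ_rf_{t-r}(X_r)dr$ is a bounded martingale. Evaluating it at $s=t$ gives the first bound. For the second, stop it on entering $B$, and note that $\|J_s\|\le e^{-\gamma s}$ until then.
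\end{proof}

\begin{lemma}\label{lem:spec}
Suppose that $\kappa_1<\kappa_2<\min(1,\kappa_3)$, and fix $\gamma$ with $\kappa_2<\gamma<\min(1,\kappa_3,2\kappa_2)$. For $1\le i\le j\le3$, $\psi\in\cX_i$ and $t>0$,
\[
|P_t\psi|_j\le C(1+t^{-(j-i)/2})e^{-rt}|\psi|_i,
\]
where $r=\kappa_1$ in general, $r=\kappa_2$ if $\psi\perp\varphi_1$, and $r=\gamma$ if $\psi\perp\varphi_1,\varphi_2$. Moreover $\varphi_1,\varphi_2\in\cX_3$ and \eqref{eq:profile} holds.
\end{lemma}

\begin{proof}
Fix a ball $B$ outside which $\nabla^2V\ge\frac{1+\gamma}2I$. For $t\ge1$, interior parabolic regularity and the spectral theorem give
\[
\sup_B|\nabla P_t\psi|\le C\sup_{s\in[t-1,t]}\|P_s\psi-\pi(\psi)\|_{L^2(\pi)}\le Ce^{-rt}|\psi|_1.
\]
Lemma~\ref{lem:max}, applied from time $1$ with $H=\nabla^2V$, extends this bound to $\real^d$. The remaining cases of the estimate follow from \eqref{eq:smooth}.

Take an invariant $\psi\in C_c^\infty$ with $\ssp{\psi,\varphi_1}\neq0$ and $\ssp{\psi,\varphi_2}\ne0$. The functions $e^{\kappa_1t}(P_t\psi-\pi(\psi))$ are uniformly Lipschitz and converge in $L^2(\pi)$ to $\ssp{\psi,\varphi_1}\varphi_1$. Hence $\varphi_1\in\cX_1$. The same argument for $\psi-\ssp{\psi,\varphi_1}\varphi_1$ gives $\varphi_2\in\cX_1$, and then $\varphi_k=e^{\kappa_k}P_1\varphi_k\in\cX_3$.

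Finally, the eigenvalue equation reads $x\cdot\nabla\varphi_k-\kappa_k\varphi_k=\Delta\varphi_k-\nabla U\cdot\nabla\varphi_k=O(1)$. Thus $\partial_s(s^{-\kappa_k}\varphi_k(s\xi))=O(s^{-1-\kappa_k})$ uniformly over unit vectors $\xi$. Integrating in $s$ gives \eqref{eq:profile}.
\end{proof}

Let $g\in\cX_3$, and let $u\ge0$ be non-increasing, right-continuous and piecewise smooth, with a jump at $0$ allowed. Put $\mu_0\propto\pi e^{-u_{0-}g}$ and $\pi_t\propto\pi e^{-u_tg}$. In terms of $F_t=\log(\mu_t/\pi_t)$, and modulo constants, \eqref{eq:flow} becomes
\[
\partial_tF=LF+N-\omega F+\dot ug,\qquad N=|\nabla F|^2-u\nabla g\cdot\nabla F.
\]
Its integral form is
\begin{equation}\label{eq:mild}
F_t=\int_{[0,t]}P_{t-s}g\,du_s+\int_0^tP_{t-s}(N_s-\omega F_s)\,ds.
\end{equation}
For $\omega=0$, $\mu_t$ is the law of the solution of $dX_t=-(\nabla V+u_t\nabla g)(X_t)dt+\sqrt2\,dW_t$.

\begin{lemma}\label{lem:wp}
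Suppose that $|g|_3,u_{0-},T\le M$ and $\omega\in[0,1]$. Equation \eqref{eq:mild} has a unique solution $F^\omega$ which is bounded in $\cX_3$ on $[0,T]$. It satisfies $|F^\omega_t|_3\le C_M$ and $|F^\omega_t-F^0_t|_3\le C_M\omega$. If $\tilde F^\omega$ corresponds to other such data $(\tilde g,\tilde u)$, then
\[
\|F_t^\omega-\tilde F_t^\omega\|_*\le C_M\big(\|g-\tilde g\|_*+\|u-\tilde u\|_{BV}\big),
\]
where $\|\cdot\|_{BV}$ is the supremum norm plus the total variation.
\end{lemma}

\begin{proof}
The map $F\mapsto N$ is Lipschitz from bounded subsets of $\cX_3$ to $\cX_2$. Hence \eqref{eq:smooth} and the contraction principle give local existence and uniqueness.

Between jumps of $u$, the gradient $z=\nabla F$ satisfies the equation of Lemma~\ref{lem:max} with
\begin{equation}\label{eq:coeff}
\mathsf b=2z-\nabla V-u\nabla g,\qquad H=\nabla^2V+u\nabla^2g+\omega I,\qquad f=\dot u\nabla g.
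\end{equation}
At a jump, $z$ changes by $\nabla g$ times the jump of $u$. Therefore $|F_t|_1\le C_M$. Since
\begin{equation}\label{eq:tame}
|N|_{j-1}\le C_M(1+|F|_{j-1})|F|_j,\qquad j=2,3,
\end{equation}
the singular Gr\"onwall lemma bounds first $|F_t|_2$ and then $|F_t|_3$. The solution is therefore global. The same lemma, applied to $F^\omega-F^0$, gives the dependence on $\omega$.

For the last claim, note that
\[
|N-\tilde N|(x)\le C_M(1+|x|)\big(\|F-\tilde F\|_*+\|g-\tilde g\|_*+|u-\tilde u|\big).
\]
By \eqref{eq:pointwise}, we have $\|P_t\psi\|_*\le C\|\psi\|_*$ and $\|P_t\psi\|_*\le Ct^{-1/2}\sup_x|\psi(x)|/(1+|x|)$. Subtract the two equations \eqref{eq:mild} and apply the singular Gr\"onwall lemma once more.
\end{proof}

\section{Proof of Theorems~\ref{thm:w} and~\ref{thm:wfr}}\label{app:main}

Choose the signs of $\varphi_1,\varphi_2$ as in Assumption~\ref{ass:modes}, and let $\gamma$ and $B$ be as in Lemma~\ref{lem:spec} and its proof. Put
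\[
\Theta=[\theta_-,\theta_+]=[1/2,\,1+\kappa_1/\kappa_2],\qquad g_*=\varphi_1+v^2\varphi_2.
\]
The parameters $v,\Gamma,\sigma,r_0,\tau,\omega_0$ below are fixed in this order. Until Appendix~\ref{app:fixed} we take $\omega=0$.

\subsection{The first temperature}

\begin{lemma}\label{lem:first}
For all small $v>0$ and all $\Gamma\ge\Gamma_0(v)$, there is $\sigma>0$ with the following property. Let $g=g_*$, $u_{0-}=\Gamma$, and $u=\theta v$ on $[0,\sigma)$. Then
\begin{equation}\label{eq:signs}
\mu_\sigma(\varphi_1)>0\text{ if }\theta=\theta_-,\qquad\mu_\sigma(\varphi_1)<0\text{ if }\theta=\theta_+,\qquad\mu_\sigma(\varphi_2)>0\text{ for all }\theta\in\Theta.
\end{equation}
Moreover $\mu_0(\varphi_1)>0$, and $\mathrm{TV}(\mu_0,\pi)\to1$ as $\Gamma\to\infty$.
\end{lemma}

\begin{proof}
In this proof, constants do not depend on $v\le1$, on $\theta$, or on $\Gamma\ge\Gamma_0(v)$.

\emph{Step 1: the initial law.} Define $R$ by $R^{2-\kappa_2}=\Gamma v^2$, and let $\Gamma\to\infty$ with $v$ fixed. By \eqref{eq:profile} and $\kappa_1<\kappa_2$, the density of $X_0/R$ is proportional to $e^{-R^2E_R}$, where
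\[
\sup_y\frac{|E_R(y)-E(y)|}{1+|y|}\to0,\qquad E(y)=\frac{|y|^2}2+|y|^{\kappa_2}Y_2(y/|y|).
\]
The function $E$ is continuous and grows quadratically. By Assumption~\ref{ass:modes}(b), its minimisers form a compact set $S\not\ni0$ on which $|y|^{\kappa_1}Y_1(y/|y|)>0$. Laplace's method gives $\E[\mathrm{dist}(X_0/R,S)]\to0$. Thus $\mathrm{TV}(\mu_0,\pi)\to1$, and for large $\Gamma$,
\[
\E|X_0|\le CR,\qquad A:=R^{-\kappa_1}\mu_0(\varphi_1)\in[1/C,C].
\]

The drift of $X$ is $-x$ plus a uniformly bounded term, so $\E|X_t|\le e^{-t}\E|X_0|+C$. Also $\frac d{dt}\mu_t(\varphi_1)=-\kappa_1\mu_t(\varphi_1)+O(v)$. Hence the shifted flow $\bar\mu_t=\mu_{t+\log R}$ satisfies
\[
\bar\mu_0(|x|)\le C,\qquad\bar\mu_0(\varphi_1)=A+O(v).
\]
Define $t_*$ by $Ae^{-\kappa_1t_*}=v$, and set $\sigma=\log R+t_*$. From now on $t\in[0,t_*]$, so that $v\le Ce^{-\kappa_1t}$.

\emph{Step 2: the first mode.} It\^o's formula gives
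\begin{equation}\label{eq:duhamel}
\bar\mu_t(\psi)=\bar\mu_0(P_t\psi)-\theta v\int_0^t\bar\mu_s(\nabla g_*\cdot\nabla P_{t-s}\psi)\,ds.
\end{equation}
Together with Lemma~\ref{lem:spec}, this yields
\begin{equation}\label{eq:w1}
|\bar\mu_t(\psi)-\pi(\psi)|\le Ce^{-\kappa_1t}|\psi|_1,\qquad\psi\in\cX_1.
\end{equation}
In particular $\bar\mu_s(\nabla g_*\cdot\nabla\varphi_1)=\kappa_1+O(e^{-\kappa_1s})$. Taking $\psi=\varphi_1$ in \eqref{eq:duhamel}, we obtain
\begin{equation}\label{eq:a1}
\bar\mu_t(\varphi_1)=Ae^{-\kappa_1t}-\theta v+O\big(v(1+t)e^{-\kappa_1t}\big).
\end{equation}
Therefore $\mu_\sigma(\varphi_1)=(1-\theta)v+O(v^2\log(1/v))$, which has the required signs at $\theta_\pm$.

\emph{Step 3: the second mode.} Integration by parts shows that $\pi(\nabla\varphi_1\cdot\nabla\varphi_2)=0$ and
\[
\pi(\varphi_1\nabla\varphi_1\cdot\nabla\varphi_2)=\tfrac12\kappa_2\,\pi(\varphi_1^2\varphi_2)=:-q<0.
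\]
We may thus write $\nabla\varphi_1\cdot\nabla\varphi_2=-q\varphi_1+\psi$, where $\psi\in\cX_2$ is orthogonal to $1$ and $\varphi_1$. Then $|P_t\psi|_2\le Ce^{-\kappa_2t}$, and
\[
\pi(\nabla g_*\cdot\nabla P_t\psi)=v^2\kappa_2\ssp{\varphi_2,P_t\psi}=O(v^2e^{-\kappa_2t}).
\]
By \eqref{eq:w1}, the integrand in \eqref{eq:duhamel} is therefore $O(e^{-\kappa_2(t-s)}e^{-\kappa_1s})$. Hence $\bar\mu_t(\psi)=O(e^{-\kappa_2t}+ve^{-\kappa_1t})$. Combining this with \eqref{eq:a1},
\[
\bar\mu_t(\nabla g_*\cdot\nabla\varphi_2)=-q\big(Ae^{-\kappa_1t}-\theta v\big)+O\big(e^{-\kappa_2t}+v(1+t)e^{-\kappa_1t}\big).
\]
Now apply \eqref{eq:duhamel} to $\varphi_2$ at time $t_*$. Since $e^{-\kappa_2t_*}=O(v^{\kappa_2/\kappa_1})$,
\[
\mu_\sigma(\varphi_2)=q\,\theta v^2\Big(\frac1{\kappa_2-\kappa_1}-\frac\theta{\kappa_2}\Big)+O\big(v^{\kappa_2/\kappa_1}+v^3\log(1/v)\big).
\]
The bracket is positive on $\Theta$, because $\theta_+(\kappa_2-\kappa_1)/\kappa_2=1-\kappa_1^2/\kappa_2^2<1$. The error is $o(v^2)$, because $\kappa_2>2\kappa_1$.
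\end{proof}

Fix $v$, $\Gamma>2v$ and $\sigma$ as in Lemma~\ref{lem:first}, with $\mathrm{TV}(\mu_0,\pi)>1-\varepsilon$. Put
\[
u^\theta_t=(\Gamma-\theta v)\chi_1(t)+\theta v\chi_2(t).
\]
For the schedule with two temperatures, take $\chi_1=\mathbf 1_{t<0}$ and $\chi_2=\mathbf 1_{t<\sigma}$. For the smooth schedule, let $\chi_1$ and $\chi_2$ decrease smoothly from $1$ to $0$ on $[0,\iota]$ and $[\sigma-\iota,\sigma]$ respectively. By synchronous coupling and the boundedness of $\nabla g_*$, this changes $X_\sigma$ by $O(\iota)$. So \eqref{eq:signs} persists for small $\iota$, and the rest of the proof covers both choices.

For $r_0\in(0,1]$, let
\[
\cK=\{g\in\cX_3:\ |g-g_*|_3\le r_0,\ \ssp{g,\varphi_1}=1\}.
\]
This set is convex, and it is compact for $\|\cdot\|_*$ by the Arzel\`a--Ascoli theorem. Given $(g,\theta,\delta)\in\cK\times\Theta\times[0,1]$, run the flow with $u=u^\theta+\delta$. This is geometric tempering with
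\begin{equation}\label{eq:schedule}
\mu_0\propto\pi e^{-(\Gamma+\delta)g},\qquad\lambda_t=\frac{\Gamma-u_t^\theta}{\Gamma+\delta}.
\end{equation}

Let $m_k(g,\theta,\delta)=\mu_\sigma(\varphi_k)$. By Lemma~\ref{lem:wp} and dominated convergence, $m_k$ is continuous, and hence uniformly continuous. Fix $r_0$ so small that \eqref{eq:signs}, $\mu_0(\varphi_1)>0$ and $\mathrm{TV}(\mu_0,\pi)>1-\varepsilon$ hold for all $g\in\cK$ and all sufficiently small $\delta$. By compactness, the quantities in \eqref{eq:signs} are then bounded away from zero.

\subsection{The second temperature}

Let $\tau$ be large and $T=\sigma+\tau$. For $(g,\theta)\in\cK\times\Theta$, choose
\begin{equation}\label{eq:delta}
\delta=\delta(g,\theta)=v^{-2}e^{-\kappa_2\tau}m_2(g,\theta,0).
\end{equation}
This is where the sign of the second mode is used: it makes $\delta$ positive, so that \eqref{eq:schedule} stays below $1$. Indeed $ce^{-\kappa_2\tau}\le\delta\le Ce^{-\kappa_2\tau}$. Write
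\[
D=\mu_T(\varphi_1)/\delta,\qquad\Pi\psi=\psi-\ssp{\psi,\varphi_1}\varphi_1.
\]

\begin{lemma}\label{lem:second}
The following hold as $\tau\to\infty$, uniformly on $\cK\times\Theta$.
\begin{enumerate}
\item[(i)] $D\to+\infty$ if $\theta=\theta_-$, and $D\to-\infty$ if $\theta=\theta_+$.
\item[(ii)] On the set where $|D|\le2$, we have $|\delta^{-1}\Pi F_T-v^2\varphi_2|_3\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restart the clock at $\sigma$, so that $t\in[0,\tau]$ and the moving target is fixed at $\nu\propto\pi e^{-\delta g}$. Constants do not depend on $\tau$, $g$ or $\theta$. By Lemma~\ref{lem:wp}, $|F_t|_3$ is uniformly bounded on any fixed time interval.

\emph{Step 1: the two slow modes.} Let $A_k(t)=(\mu_t-\nu)(\varphi_k)$ for $k=1,2$. Since $\nu(\varphi_k)=O(\delta)$, we have $A_k(0)=m_k(g,\theta,0)+o(1)$. Since $\nu$ is stationary,
\begin{equation}\label{eq:Ak}
\dot A_k=-\kappa_kA_k-\delta(\mu_t-\nu)(\nabla g\cdot\nabla\varphi_k).
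\end{equation}
Thus $A_k(t)=e^{-\kappa_kt}A_k(0)+O(\delta)$. As $e^{-\kappa_1\tau}/\delta\to\infty$, this proves (i).

Assume from now on that $|D|\le2$. Then $A_1(\tau)=O(\delta)$, and so $A_1(0)=O(\delta e^{\kappa_1\tau})$. It follows that
\begin{equation}\label{eq:Abound}
|A_1(t)|+|A_2(t)|\le Ce^{-\kappa_2t},\qquad t\in[0,\tau].
\end{equation}

\emph{Step 2: decay at some rate.} For large $\tau$, the Hessian of $V+\delta g$ is uniformly bounded, and is at least $\gamma I$ outside $B$. This potential therefore becomes uniformly convex after adding a fixed bounded function. By the Bakry--\'Emery and Holley--Stroock criteria \citep{bgl}, $\nu$ satisfies a Poincar\'e inequality with a uniform constant.

The density $h_t=\mu_t/\nu$ solves $\partial_th=Lh-\delta\nabla g\cdot\nabla h$, and $\|h_0\|_{L^2(\nu)}\le C$ because $|F_0|_1\le C$. Hence $\|h_t-1\|_{L^2(\nu)}\le Ce^{-ct}$. Interior regularity gives the same bound in $C^1(B)$, so $\sup_B|\nabla F_t|\le Ce^{-ct}$. Lemma~\ref{lem:max}, with the coefficients \eqref{eq:coeff}, now yields $|F_t|_1\le Ce^{-ct}$.

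Restart \eqref{eq:mild} at time $t$. By \eqref{eq:smooth}, \eqref{eq:tame} and the singular Gr\"onwall lemma, $|F_{t+1}|_j\le C|F_t|_{j-1}$, first for $j=2$ and then for $j=3$. Therefore
\begin{equation}\label{eq:crude}
|F_t|_3\le Ce^{-ct}.
\end{equation}

\emph{Step 3: decay at rate $\kappa_2$.} Put $Q_t=(|F_t|_3+\delta)|F_t|_3$, so that $|N_t|_2\le CQ_t$. Since $F_t$ and $g$ are uniformly Lipschitz and $\pi$ has Gaussian tails, we may expand $\mu_t\propto\nu e^{F_t}$ to obtain
\begin{equation}\label{eq:low}
A_k(t)=\mathrm{Cov}_\nu(F_t,\varphi_k)+O(|F_t|_1^2)=\ssp{F_t,\varphi_k}+O(Q_t).
\end{equation}
Let $F^\perp=F-\ssp{F,\varphi_1}\varphi_1-\ssp{F,\varphi_2}\varphi_2$. This projection is bounded on each $\cX_j$ and commutes with $P_t$. For $t_1\le t\le\tau$, Lemma~\ref{lem:spec} therefore gives
\begin{equation}\label{eq:high}
|F_t^\perp|_3\le Ce^{-\gamma(t-t_1)}+C\int_{t_1}^t\big(1+(t-s)^{-1/2}\big)e^{-\gamma(t-s)}Q_s\,ds.
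\end{equation}
Let $K=\sup_{t_1\le t\le\tau}e^{\kappa_2t}|F_t|_3$, which is finite. Since $\gamma>\kappa_2$, the bounds \eqref{eq:Abound}--\eqref{eq:high} imply
\[
K\le Ce^{\kappa_2t_1}+C(e^{-ct_1}+\delta)K,
\]
with $C$ independent of $t_1$. Fix $t_1$ large. For large $\tau$ the last term can be absorbed, and we conclude that $|F_t|_3\le Ce^{-\kappa_2t}$ on $[0,\tau]$.

\emph{Step 4: the final profile.} We now have $Q_t\le Ce^{-2\kappa_2t}$. Since $\gamma<2\kappa_2$, \eqref{eq:high} gives $|F_\tau^\perp|_3\le Ce^{-\gamma\tau}=o(\delta)$. The last term of \eqref{eq:Ak} is $O(\delta|F_t|_1)=O(\delta e^{-\kappa_2t})$. Hence, by \eqref{eq:delta},
\[
A_2(\tau)=e^{-\kappa_2\tau}\big(A_2(0)+O(\delta\tau)\big)=\delta v^2+o(\delta).
\]
By \eqref{eq:low}, the same holds for $\ssp{F_\tau,\varphi_2}$. Since $\Pi F=F^\perp+\ssp{F,\varphi_2}\varphi_2$, this proves (ii).
\end{proof}

\subsection{The fixed point}\label{app:fixed}

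By Lemma~\ref{lem:second}, we can fix $\tau$ so large that $D\ge2$ at $\theta_-$, $D\le-2$ at $\theta_+$, and $|\delta^{-1}\Pi F_T-v^2\varphi_2|_3\le r_0/2$ whenever $|D|\le2$.

Keep $\delta(g,\theta)$ as in \eqref{eq:delta}. Let $F^\omega$ and $D^\omega=\mu_T^\omega(\varphi_1)/\delta$ refer to the flow \eqref{eq:flow} with the data \eqref{eq:schedule}. By Lemma~\ref{lem:wp}, there is $\omega_0>0$ such that, for all $\omega\le\omega_0$,
\[
|D^\omega-D|\le1,\qquad|\delta^{-1}\Pi(F_T^\omega-F_T^0)|_3\le r_0/2\qquad\text{on }\cK\times\Theta.
\]
For such $\omega$, define
\[
\Psi(g,\theta)=\Big(g_*+(1-|D^\omega|)_+\big(\delta^{-1}\Pi F_T^\omega-v^2\varphi_2\big),\ \ \mathrm{proj}_\Theta(\theta+D^\omega)\Big).
\]
The correction to $g_*$ is orthogonal to $\varphi_1$. It vanishes unless $|D|\le2$, in which case its $|\cdot|_3$ seminorm is at most $r_0$. Thus $\Psi$ maps the compact convex set $\cK\times\Theta$ into itself. It is continuous by Lemma~\ref{lem:wp}, so Schauder's theorem provides a fixed point $(g,\theta)$.

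We have $D^\omega\ge1$ at $\theta_-$ and $D^\omega\le-1$ at $\theta_+$. Hence $\theta$ is not an endpoint of $\Theta$, and therefore $D^\omega=0$. The first component of the fixed point equation now reads $g=\varphi_1+\delta^{-1}\Pi F_T^\omega$. In other words, $F_T^\omega=\delta g+s\varphi_1$ modulo constants, for some $s\in\real$. It follows that
\[
\mu_T^\omega\propto\pi e^{-\delta g}e^{F_T^\omega}\propto\pi e^{s\varphi_1}.
\]
The mean of $\varphi_1$ under the right-hand side is strictly increasing in $s$ and vanishes at $s=0$. Since $D^\omega=0$, we conclude that $s=0$, that is, $\mu_T^\omega=\pi$.

For the step functions $\chi_1,\chi_2$, the schedule \eqref{eq:schedule} takes the values $a=(\Gamma-\theta v)/(\Gamma+\delta)$ and $b=\Gamma/(\Gamma+\delta)$, which satisfy $0<a<b<1$. Setting $\lambda_t=1$ for $t\ge T$ keeps the flow at $\pi$. For smooth $\chi_1,\chi_2$, the schedule is smooth and starts at $0$.

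The function $g$ is smooth. Indeed, if $g\in C^{k,1/2}_{\rm loc}$ with $k\ge2$, then interior Schauder estimates give $\delta g=F_T^\omega\in C^{k+1,1/2}_{\rm loc}$. Finally, the change of variables $(x,t)\mapsto(\sqrt\omega x,\omega t)$ turns \eqref{eq:flow} into the same equation with $\omega=1$. This proves both theorems. \qed

\subsection{Proof of Corollary~\ref{cor:product}}

Both flows preserve products, and KL is additive over factors. For one factor, the untempered flow satisfies $\mu_t(\varphi_1)=e^{-\kappa_1t}\mu_0(\varphi_1)$, and $\mu_0(\varphi_1)>0$ by construction. The Lipschitz function $\varphi_1$ is centred and sub-Gaussian under $\pi$. The variational formula for KL therefore gives $\KL(\mu_t||\pi)\ge c\,\mu_t(\varphi_1)^2$. \qed

\section{Obstructions to exactness}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

While $\lambda_t=0$, the flow stays at $\mu_0$. Suppose that it then runs at temperature $a\in(0,1)$ for a time $s$ and arrives at $\pi$. Let $P^a$ be the Langevin semigroup of $\rho_a$, and let $h=\mu_0/\rho_a$, so that $P_s^ah=\pi/\rho_a$. By Jensen's inequality, reversibility and Tonelli's theorem,
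\[
1\le\int(P^a_{s/2}h)^2\rho_a=\int h\,(P^a_sh)\,\rho_a=\int\frac{\mu_0\pi}{\rho_a}=Z_aZ_{1-a}.
\]
But $Z_a,Z_{1-a}<1$ by H\"older's inequality, since $\mu_0\ne\pi$. This is a contradiction.

The flow thus enters any final period with $\lambda_t=1$ at some $h\pi$ with $h\not\equiv1$. If $P_sh=1$, then $\pi((P_{s/2}h)^2)=\pi(hP_sh)=1$, and so $P_{s/2}h=1$. Iterating, and using the continuity of $P_t$ in $L^1(\pi)$, we get $h\equiv1$. This is again a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Let $A^0,A^1$ be the precision matrices of $\mu_0,\pi$, and put $A(t)=(1-\lambda_t)A^0+\lambda_tA^1$. The covariance of $\mu_t$ solves $\dot\Sigma=-A\Sigma-\Sigma A+2I$. Suppose that $\mu_T=\pi$, and use orthonormal coordinates in which $A^1$ is diagonal. In the commuting case we may take $A^0$ to be diagonal too.

We claim that for $d\le3$ the matrix $A^0$ is necessarily diagonal. After changing the signs of some coordinates, its off-diagonal entries are either all non-positive or all non-negative. The same then holds for $A(t)$.

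In the first case, $\Sigma(0)=(A^0)^{-1}$ has non-negative entries. The propagator $\Phi$ of $\dot x=-A(t)x$ has non-negative entries and a positive diagonal. Hence $\Sigma(T)\ge\Phi(T,0)\Sigma(0)\Phi(T,0)^\top$ entrywise. Since $\Sigma(T)$ is diagonal, so is $\Sigma(0)$.

In the second case, for $i\ne j$,
\[
-\dot\Sigma_{ij}=(A_{ii}+A_{jj})\Sigma_{ij}+\sum_{k\ne i,j}(A_{ik}\Sigma_{kj}+A_{jk}\Sigma_{ki})+A_{ij}(\Sigma_{ii}+\Sigma_{jj}).
\]
In reversed time this is a cooperative linear system for the off-diagonal entries, with a non-negative source and zero initial condition. So $\Sigma(0)$ has non-negative entries. Then $0=(\Sigma(0)A^0)_{ij}\ge\Sigma_{ii}(0)A^0_{ij}\ge0$, which proves the claim.

The coordinates now decouple, and we may assume $d=1$. The error $e=\Sigma-1/A^1$ solves
\[
\dot e=-2Ae+2(1-\lambda_t)A^0e(0).
\]
The difference $y$ between the means of $\mu_t$ and $\pi$ solves $\dot y=-Ay+(1-\lambda_t)A^0y(0)$. Neither can vanish at time $T$ unless it vanishes at time $0$. Hence $\mu_0=\pi$. \qed

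\section{Auxiliary results for Section~\ref{sec:targets}}\label{app:targets}

\subsection{Proof of Proposition~\ref{prop:radial}}

The eigenfunctions solve a Sturm--Liouville problem, with weight $w(r)=r^{d-1}e^{-V(r)}$ on $(0,\infty)$ in case (i) and $w=e^{-V}$ on $\real$ in case (ii). The eigenvalues are therefore simple, and $\varphi_k$ changes sign exactly $k$ times. Choose the signs so that $\varphi_1>0>\varphi_2$ near $+\infty$. We have
\begin{equation}\label{eq:flux}
w(r)\varphi_k'(r)=\kappa_k\int_r^\infty\varphi_kw.
\end{equation}
Since $\varphi_1$ has mean zero and one sign change, it is strictly increasing.

Let $r_1<r_2$ be the zeros of $\varphi_2$, and put $p=(\varphi_1-\varphi_1(r_1))(\varphi_1-\varphi_1(r_2))$. Then $p\varphi_2<0$ away from $r_1$ and $r_2$. By orthogonality, $\pi(\varphi_1^2\varphi_2)=\pi(p\varphi_2)<0$.

Beyond the last zero of $\varphi_k$, \eqref{eq:flux} shows that $|\varphi_k|$ is increasing. As $-(\log w)'(r)\le r+C$, it then gives
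\[
\frac{\varphi_k'(r)}{\varphi_k(r)}\ge\frac{\kappa_k}{w(r)}\int_r^\infty w\ge\frac{\kappa_k}{r+C}
\]
for large $r$. Hence $|\varphi_k(r)|\ge cr^{\kappa_k}$, and so $Y_1>0>Y_2$ in this direction. This settles (i).

In case (ii), the same argument at $-\infty$ gives $Y_1(-1)<0$ and $Y_2(-1)<0$. The minimiser of $Y_2$ is unique. If it is $-1$, replace $\varphi_1$ by $-\varphi_1$. \qed

\subsection{Verification of Examples~\ref{ex:mix} and~\ref{ex:lc}}

Assumption~\ref{ass:tails} is immediate in Example~\ref{ex:lc}. In Example~\ref{ex:mix} it holds because, up to a constant, $-U=\log\sum_je^{jmx-j^2m^2/2}$. Take $G=O(1)$. By Proposition~\ref{prop:radial}, it suffices to show that $\kappa_2\to0$ and $\kappa_2/\kappa_1\to4$.

Let $w=\sum_je^{-(x-jm)^2/2}$ and $\ell=nm$ in Example~\ref{ex:mix}, and let $w=e^{V(0)-V}$ in Example~\ref{ex:lc}. In both cases $c\le w\le C$ on $[0,\ell]$, and $w$ differs from a fixed positive periodic function by $o(\ell)$ in $L^1([0,\ell])$. Moreover, $w(y)\le Ce^{-(y-x)}w(x)$ for $\ell\le x\le y$. The weighted Hardy inequality \citep[Section 4.5]{bgl} therefore gives
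\begin{equation}\label{eq:hardy}
\int_\ell^\infty\psi^2w\le C\psi(\ell)^2+C\int_\ell^\infty(\psi')^2w.
\end{equation}

Put $I_\pm=\int_0^\ell w^{\pm1}$, both of order $\ell$. Map $[0,\ell]$ onto $[0,1]$ by $s(x)=I_-^{-1}\int_0^xw^{-1}$. The image $\mathsf m_\ell$ of $I_+^{-1}w\,dx$ converges weakly to Lebesgue measure. The Rayleigh quotient on $(0,\infty)$, multiplied by $I_+I_-$, equals
\[
\frac{\int_0^1(\partial_s\psi)^2ds+\mathcal E_{\rm tail}}{\int_0^1\psi^2d\mathsf m_\ell+\mathcal M_{\rm tail}},\qquad \mathcal E_{\rm tail}=I_-\int_\ell^\infty(\psi')^2w,\quad \mathcal M_{\rm tail}=I_+^{-1}\int_\ell^\infty\psi^2w.
\]
By \eqref{eq:hardy}, $\mathcal M_{\rm tail}\le C\psi(\ell)^2/\ell+C\mathcal E_{\rm tail}/\ell^2$. Extending $\psi$ by a constant gives $\mathcal E_{\rm tail}=0$. Since $H^1(0,1)$ embeds compactly in $C[0,1]$, the min--max principle shows that $I_+I_-\kappa_k$ converges to the $k$-th non-zero Neumann eigenvalue of $[0,1]$. This eigenvalue is proportional to $k^2$. \qed

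\subsection{Proof of Proposition~\ref{prop:dense}}

Densities $e^{-V^0}$ for which $V^0-|x|^2/2$ is smooth, and constant outside a ball, are dense in total variation. Fix one of them, together with radii $r_1<r_2<r_3$ beyond that ball such that $r_3^2\ge2d$. We first treat $d\ge2$.

\emph{Construction.} Fix $c_1,c_2>0$. For small $\eta$, obtain $V$ by adding to $V^0$ two smooth, non-negative, radial bumps, supported in the shells $r_i\le|x|\le r_i+\eta$ for $i=1,2$. Choose their heights so that
\[
\int_{r_i}^{r_i+\eta}\frac{e^{V(r)}}{|\partial B_r|}\,dr=\frac1{c_i\eta}.
\]
Then $\pi\propto e^{-V}$ satisfies Assumption~\ref{ass:tails}, and tends to $e^{-V^0}$ in total variation as $\eta\to0$. The shells separate three connected regions, with limiting masses $p_1,p_2,p_3>0$.

Consider the form $\mathcal E(f)=c_1(f_1-f_2)^2+c_2(f_2-f_3)^2$ on $\ell^2(p)$. It has simple eigenvalues $0<e_1<e_2$. Its normalised eigenvectors can be chosen so that $f^1$ is strictly increasing and $f^2$ has signs $(-,+,-)$. By orthogonality,
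\[
\sum_ip_i(f_i^1)^2f_i^2=p_3(f_3^1-f_1^1)(f_3^1-f_2^1)f_3^2<0.
\]
As $c_2/c_1\to\infty$, we have $e_2/e_1\to\infty$ and $f^2_1/f^2_3\to0$. Fix $c_1,c_2$ so that $e_2>2e_1$ and $f_1^2\ne f_3^2$.

\emph{Convergence of the spectrum.} Suppose that $\pi(\psi_\eta^2)=1$ and $\pi(|\nabla\psi_\eta|^2)=O(\eta)$. The Poincar\'e and trace inequalities hold in the three regions uniformly in $\eta$. Along a subsequence, $\psi_\eta$ and its boundary traces therefore converge in $L^2$ to constants $f_1,f_2,f_3$. The Cauchy--Schwarz inequality along rays shows that the shells contribute $O(\eta)$ to $\pi(\psi_\eta^2)$, and that
\[
\liminf\eta^{-1}\pi(|\nabla\psi_\eta|^2)\ge\mathcal E(f).
\]
Conversely, for any $f$, this bound is attained in the limit by functions which equal $f_i$ in the three regions and are radial and $L$-harmonic in the shells.

By the min--max principle, $\kappa_k/\eta\to e_k$ for $k=1,2$, and $\kappa_3/\eta\to\infty$. With suitable signs, $\varphi_k$ converges to $f^k$ in the above sense. In particular, Assumption~\ref{ass:modes}(a) holds for small $\eta$.

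\emph{The cubic integral.} Testing the eigenvalue equation with $\varphi_k^3$ gives $\pi(|\nabla(\varphi_k^2)|^2)=\frac43\kappa_k\pi(\varphi_k^4)$. The compactness just proved thus applies to $\varphi_k^2/\pi(\varphi_k^4)^{1/2}$, so the $L^1(\pi)$ norm of this function stays bounded away from zero. Hence $\pi(\varphi_k^4)\le C$. We may therefore pass to the limit in $\pi(\varphi_1^2\varphi_2)$, which is negative for small $\eta$.

\emph{The profiles.} By interior elliptic regularity, $\varphi_k\to f^k_3$ uniformly on the sphere $|x|=r_3$, and $f_3^1>0>f_3^2$. Outside this sphere, the Langevin diffusion $X$ is an Ornstein--Uhlenbeck process. Let $S$ be its hitting time of the sphere. Since $L|x|^2\le-|x|^2$ for $|x|\ge r_3$, we have $\E_x[|X_t|^2;S>t]\le e^{-t}|x|^2$. As $\kappa_k<1$, optional stopping gives
\begin{equation}\label{eq:stop}
\varphi_k(x)=\E_x\big[e^{\kappa_kS}\varphi_k(X_S)\big],\qquad|x|\ge r_3.
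\end{equation}
Before time $S$ we can write $e^tX_t=x+W_{e^{2t}-1}$ for a Brownian motion $W$. Hence $S\ge\log|x|-C$ with probability at least $1/2$. It follows from \eqref{eq:stop} that $Y_1>0>Y_2$ everywhere, which proves Assumption~\ref{ass:modes}(b).

For $d=1$, place the two bumps on the positive half-line only, so that there are again three regions. The convergence of the spectrum is unchanged. By \eqref{eq:stop} and the symmetry of the Ornstein--Uhlenbeck process,
\[
\frac{Y_2(1)}{Y_2(-1)}=\frac{\varphi_2(r_3)}{\varphi_2(-r_3)}\to\frac{f_3^2}{f_1^2}\ne1,
\]
and Proposition~\ref{prop:radial}(ii) applies. \qed

\end{document}
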